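# A SHORT PROOF OF THE JENNISON–JOHNSTONE–TURNBULL THEOREM ON ADAPTIVE SELECTION OF THE BEST NORMAL MEAN

Claude

*Autonomous unpublished manuscript*

## I. INTRODUCTION

Let $\Pi_1,\dots,\Pi_k$ $(k\ge2)$ be normal populations with variance 1 and unknown means, labelled for the analysis so that $\mu_1\le\dots\le\mu_k$. Write $\Delta_i=\mu_k-\mu_i$. In the formulation of Bechhofer [1], a number $\delta>0$ is given and $\Pi_k$ must be selected with probability at least $P^*$ whenever $\Delta_{k-1}\ge\delta$. Paulson [11] approached this problem by discarding populations as the data accumulate.

Jennison, Johnstone and Turnbull [8] (hereafter JJT) combined elimination with sampling that adapts from stage to stage. Their procedures compare populations in pairs, using a boundary whose error probability for Brownian motion is at most $\varepsilon=(1-P^*)/(k-1)$. Let $H$ be the total number of observations, and put

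$$
f_\delta(\mu)=\min\Big\{\sum_{i=1}^k d_i:\ d_1,\dots,d_k>0,\quad \frac1{d_i}+\frac1{d_k}\le\frac{(\Delta_i+\delta)^2}{2}\ \text{ for } i<k\Big\}. \tag{1.1}
$$

Their main result ([8], Theorems 3.2 and 3.4) has two parts, both for $\varepsilon\to0$.

(A) Every family of procedures in their class has $\liminf E(H)/(-\log\varepsilon)\ge f_\delta(\mu)$, for every $\mu$.

(B) If $\mu_k>\mu_{k-1}$, their two-stage procedures have $E(H)/(-\log\varepsilon)\to f_\delta(\mu)$, provided the length of the first stage tends to infinity and is $o(-\log\varepsilon)$.

JJT obtain (A) from four successive limit results on stopping times, a Brownian embedding, and a combinatorial argument. For (B) they also adapt an error estimate of Berk [2]. The combinatorial argument, the adaptation and the details of (B) are left to a technical report [7], which we have not seen.

The constant (1.1) has since reappeared in work on bandits. Garivier and Kaufmann [4] treated its analogue for $\delta=0$. For $\delta>0$ it is the optimal constant among all procedures that, for every $\mu$, select a mean within $\delta$ of the largest with the prescribed probability; see Garivier and Kaufmann [5], Degenne and Koolen [3], and Jourdan, Degenne and Kaufmann [10]. The general lower bound in [3] uses a minimax theorem and a mixture of alternatives, and the upper bounds analyse fully sequential allocation rules. For $\delta=0$, Tirinzoni and Degenne [15] add elimination to such rules, and Jin et al. [9] sample in batches. These results do not directly give (A) or (B), since JJT's procedures are not required to meet that stronger guarantee and use different statistics.

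We prove (A) and (B) in full, for the same procedures. The simplification comes from bounding the boundary itself in place of its exit time. One comparison of densities at a fixed time shows that every permitted boundary lies above an explicit square root curve (Lemma 2.1). We have not found this inequality in earlier work, although the comparison is in the spirit of Hoeffding [6]. It replaces all four limit results. One maximal inequality (Lemma 2.2), proved by the mixture method of Robbins [12], then does the work of both the embedding and Berk's estimate. Part (A) follows because a permutation of the rescaled sample sizes is feasible in (1.1). This argument needs no separate treatment of ties or of incorrect selections, and it gives (A) uniformly in $\mu$.

Section 2 describes the procedures and proves the two lemmas, and Section 3 proves (A) and (B). Apart from elementary probability we use only Ville's inequality [16]: a nonnegative martingale starting at 1, in discrete time or with continuous paths, ever reaches $x>0$ with probability at most $1/x$.

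## II. ELIMINATION PROCEDURES AND SQUARE ROOT BOUNDARIES

### 2.1 *The Class of Procedures*

The following is the class defined in [8], Section 3.1.

*Sampling Rule.* Each stage begins with the choice of a schedule, that is, a finite or infinite list of surviving populations. The choice may depend on the earlier stages. Independent observations are then taken one at a time in the listed order, and entries for eliminated populations are skipped.

Suppose a stage has so far produced $m$ observations on $\Pi_i$ and $n$ on $\Pi_j$, with means $\bar X$ and $\bar Y$. Its weight for this pair is

$$
v=\frac{mn}{m+n}=\min_{0\le x\le1}\{x^2m+(1-x)^2n\}. \tag{2.1}
$$

Let $t_{ij}$ and $Z_{ij}$ be the sums of $v$ and of $v(\bar X-\bar Y)$ over the stages so far, both terms being zero when $mn=0$.

A positive $t_{ij}$ is at least $1/2$. By (2.1), changing $m$ and $n$ by at most $c$ changes $v$ by at most $c$. Also, a sum of minima is at most the minimum of the sum. Hence, if $H_i$ is the final number of observations on $\Pi_i$ and $t_{ij}>0$,

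$$
\frac1{H_i}+\frac1{H_j}\le\frac1{t_{ij}}. \tag{2.2}
$$

*Elimination Rule.* A measurable function $g\ge0$ is fixed. After each observation all pairs of survivors are compared, and $\Pi_i$ eliminates $\Pi_j$ if $Z_{ij}>g(t_{ij})$. Sampling continues until a single survivor is left, and it is selected. We have $H=\sum H_i$, with $H=\infty$ if the experiment never ends.

*Error Condition.* Under $Q_\theta$ let $B$ be Brownian motion with drift $\theta$ and unit variance, and let $\tau=\inf\{t\ge1/2:|B(t)|\ge g(t)\}$. An upward exit must be unlikely when the drift is $-\delta$:

$$
Q_{-\delta}\{\tau<\infty,\ B(\tau)\ge0\}\le\varepsilon. \tag{2.3}
$$

This is condition (3.6) of [8], with upward exit understood as in Section 2.1 of that paper. Both $g$ and the sampling rule may depend on $\varepsilon$.

### 2.2 *Two Inequalities*

Let $\Phi$ be the standard normal distribution function. For $\varepsilon<1/2$ define $z$ by $1-\Phi(z)=2\varepsilon$.

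LEMMA 2.1. *If $g$ satisfies* (2.3), *then $g(t)\ge z\sqrt t-\delta t$ for every $t\ge1/2$.*

*Proof.* Fix $t$ and let $A=\{B(t)>g(t)\}$. On $A$ we have $\tau\le t$. Put $D=A\cap\{B(\tau)<0\}$, so that $Q_{-\delta}(A\setminus D)\le\varepsilon$ by (2.3).

The event $D$ is determined by the path up to time $t$. For such paths $dQ_{-\delta}/dQ_\delta=e^{-2\delta B(t)}$, which is at most 1 on $D$. Therefore

$$
Q_{-\delta}(D)\le Q_\delta(D)\le Q_\delta\{\tau<\infty,\ B(\tau)<0\}\le\varepsilon,
$$

where the last step is (2.3) applied to $-B$. Thus $1-\Phi\big((g(t)+\delta t)/\sqrt t\big)=Q_{-\delta}(A)\le2\varepsilon$. ∎

LEMMA 2.2. *Let $(N,t)$ be either*

(i) *a driftless standard Brownian motion and its time, or*

(ii) *the process $(Z_{ij}-(\mu_i-\mu_j)t_{ij},\ t_{ij})$, followed while $\Pi_i$ and $\Pi_j$ are being compared.*

*Then for $b,T>0$,*

$$
P\{|N|\ge b\sqrt t\ \text{ at some point with } 1/2\le t\le T\}\le\sqrt{1+b^2T}\;e^{1-b^2/2}.
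$$

*Proof.* We first show that $\exp(\theta N-\theta^2t/2)$ is a martingale for each real $\theta$. In case (i) this is standard.

In case (ii), imagine that the skipped observations are generated too. Follow $(N,t)$ along all scheduled entries for $\Pi_i$ and $\Pi_j$, holding it constant if these run out. This changes nothing while the two are being compared. Given the earlier stages, the current schedule is fixed, and the successive values of this stage's contribution to $N$ are jointly normal with mean zero. Two such values, with counts $m\le m'$, $n\le n'$ and positive weights $v,v'$, have covariance

$$
vv'(1/m'+1/n')=v.
$$

This is the Brownian covariance used in [13] and [8]. So, given the earlier stages and the past of $N$, the next increment of $t$ is known, and the next increment of $N$ is normal with mean zero and that variance. The martingale property follows.

Averaging over a normal distribution for $\theta$, with mean 0 and variance $b^2$, gives the martingale

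$$
M=(1+b^2t)^{-1/2}\exp\Big\{\frac{b^2N^2}{2(1+b^2t)}\Big\},
$$

which starts at 1. If $N^2\ge b^2t$ and $1/2\le t\le T$, the exponent is at least $b^2/2-1/(2t)\ge b^2/2-1$. Then $M\ge(1+b^2T)^{-1/2}e^{b^2/2-1}$, and Ville's inequality completes the proof. ∎

## III. THE AVERAGE SAMPLE NUMBER

### 3.1 *The Lower Bound*

From now on put $L=-\log\varepsilon$ and $b=L^{1/4}$. The normal tail estimate gives $z^2\sim2L$, so $b=o(z)$. We take $\varepsilon$ small enough that $b<z\le\delta L$.

As is usual in the bandit literature (for example [10], [15]), we work with a confidence band much narrower than the stopping boundary. Let $G$ be the event that

$$
|Z_{ij}-(\mu_i-\mu_j)t_{ij}|<b\sqrt{t_{ij}} \tag{3.1}
$$

in every comparison with $0<t_{ij}\le L^2$. By Lemma 2.2,

$$
P(G^c)\le k^2\sqrt{1+L^{5/2}}\;e^{1-\sqrt L/2}\to0,
$$

whatever the means and the procedure.

On $G$, whenever $\Pi_i$ eliminates $\Pi_j$,

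$$
t_{ij}\ge\frac{(z-b)^2}{(\Delta_j+\delta)^2}. \tag{3.2}
$$

Indeed, write $t=t_{ij}$, which is at least $1/2$ because $Z_{ij}>0$. If $t>L^2$, (3.2) holds since $z\le\delta L$. Otherwise (3.1) and Lemma 2.1 give

$$
\Delta_jt+b\sqrt t>Z_{ij}>g(t)\ge z\sqrt t-\delta t.
$$

THEOREM 3.1. *For any $\delta>0$, any $\mu$, and any family of procedures of Section* 2.1 *satisfying* (2.3),

$$
\liminf_{\varepsilon\to0}\frac{E(H)}{-\log\varepsilon}\ge f_\delta(\mu).
$$

*More precisely, $E(H)\ge(1-o(1))f_\delta(\mu)L$, where the $o(1)$ term depends only on $\varepsilon$, $k$ and $\delta$.*

*Proof.* It suffices to show that $H\ge\frac12(z-b)^2f_\delta(\mu)$ on $G$. We may assume $H<\infty$.

For each eliminated $j$, draw an edge $e_j$ from $j$ to one population that eliminated it. There is no directed cycle. Elimination times cannot decrease along edges, so all eliminations in a cycle would be caused by one observation. Every edge of the cycle would then contain the population just observed, since the other pairs' statistics have not changed. The cycle would therefore have length two, which is impossible because $Z_{ji}=-Z_{ij}$ and $g\ge0$. Hence the edges lead to the selected population $w$ and form a tree on $\{1,\dots,k\}$.

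Put $h_i=2H_i/(z-b)^2$. By (2.2) and (3.2),

$$
\sum_{i\in e_j}\frac1{h_i}\le\frac{(\Delta_j+\delta)^2}{2}. \tag{3.3}
$$

If $w\ne k$, rename $e_k$ as $e_w$. This preserves (3.3), since $\Delta_w\ge\Delta_k$. In either case the edges are now $e_1,\dots,e_{k-1}$.

Forget the directions and root the tree at a vertex $r$ where $h$ is largest. Set $d_k=h_r$, and for $j<k$ let $d_j$ be the value of $h$ at the end of $e_j$ farther from $r$. Each vertex other than $r$ is the farther end of exactly one edge, so $d$ is a permutation of $h$. Since $d_k$ is at least the value of $h$ at the nearer end of $e_j$, (3.3) shows that $d$ is feasible in (1.1). Thus $\sum h_i=\sum d_i\ge f_\delta(\mu)$. ∎

### 3.2 *Procedures Attaining the Bound*

We record some properties of (1.1). The minimum exists by compactness. At a minimum every constraint is an equality, since otherwise some $d_i$ with $i<k$ could be reduced, so (1.1) agrees with the definition in [8]. Taking all $d_i=4/\delta^2$ gives $f_\delta\le4k/\delta^2$. Finally, the minimum is monotone in the right sides of the constraints, and is divided by $x$ when they are all multiplied by $x$. Hence $f_\delta$ is continuous.

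The procedures of [8], Section 3.3, are as follows.

*Boundary.* Use the boundary of Schwarz [14], $g(t)=\max(\sqrt{2at}-\delta t,\,0)$, with $a$ chosen to give equality in (2.3).

*Sampling Rule.* Stage one consists of $\lambda=\lambda(a)$ rounds of one observation on each survivor. If several populations remain, let $(\bar d_i)$ solve (1.1) for those populations, with their ordered sample means in place of $\mu$. Stage two samples them at rates proportional to $\bar d_i$. Precisely, its schedule is laid out on a clock $u\ge0$, and the number of entries for $\Pi_i$ up to time $u$ is within a fixed constant $c$ of $u\bar d_i$. For example, the $p$th entry may be placed at time $p/\bar d_i$.

THEOREM 3.2. *Suppose that $\lambda(a)\to\infty$ and $\lambda(a)/a\to0$ as $a\to\infty$. If $\mu_k>\mu_{k-1}$, these procedures satisfy*

$$
\lim_{\varepsilon\to0}\frac{E(H)}{-\log\varepsilon}=f_\delta(\mu).
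$$

*Proof.* We show that $a\sim L$, bound $H$ crudely on almost all outcomes, and then bound it sharply on most outcomes.

(1) Lemma 2.1 at $t=1$ gives $\sqrt{2a}\ge z-\delta$, so $\liminf a/L\ge1$. An upward exit in (2.3) requires $B(t)+\delta t\ge\sqrt{2at}$ for some $t\in[1/2,2a/\delta^2]$. Lemma 2.2(i) therefore gives $\varepsilon\le\sqrt{1+4a^2/\delta^2}\,e^{1-a}$, so $L\ge a-O(\log a)$. Hence $a\sim L$.

(2) Almost surely $Z_{ij}\ne0$ whenever $t_{ij}>0$, because its increments are conditionally normal. As $g$ vanishes from $2a/\delta^2$ onwards, a pair loses a member once $t_{ij}\ge2a/\delta^2$. In particular, for small $\varepsilon$ every comparison has $t_{ij}\le2a/\delta^2+1\le L^2$, so on $G$ the bound (3.1) holds throughout the experiment.

If $\Pi_i$ and $\Pi_j$ both survive past clock time $u$, then by (2.1) we have at that time

$$
t_{ij}\ge\frac{u}{1/\bar d_i+1/\bar d_j}-c. \tag{3.4}
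$$

If the experiment is over by clock time $u$, then

$$
H\le k(\lambda+c)+u\sum_i\bar d_i, \tag{3.5}
$$

where the sum is empty if there is no second stage.

Let $\hat\mu_i$ be the mean of the $\lambda$ observations scheduled on $\Pi_i$ in stage one, including any that were skipped. Let $R=\max\hat\mu_i-\min\hat\mu_i$. The constraints in (1.1) give $1/\bar d_i\le(R+\delta)^2/2$. By (3.4), the experiment is over by clock time $(R+\delta)^2(2a/\delta^2+c)$. Now $\sum\bar d_i\le4k/\delta^2$, and $E(R^4)$ is bounded in $\lambda$. So (3.5) shows that $E\{(H/a)^2\}$ stays bounded as $\varepsilon\to0$.

(3) Fix $\eta>0$. Let $G'$ be the part of $G$ on which $\hat\mu_k$ is the unique largest coordinate of $\hat\mu$ and

$$
f_\delta(\hat\mu)\le(1+\eta)f_\delta(\mu),\qquad(\hat\mu_k-\hat\mu_i+\delta)^2\le(1+\eta)(\Delta_i+\delta)^2\quad(i<k).
$$

Since $\hat\mu\to\mu$ in probability, $P(G')\to1$. We work on $G'$, with $\varepsilon$ sufficiently small.

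In stage one $t_{ij}\le\lambda/2=o(L)$, so by (3.2) nothing is eliminated there. Hence $\sum\bar d_i=f_\delta(\hat\mu)$. For $i<k$ and $t=t_{ki}>0$, (3.1) gives

$$
Z_{ki}>\sqrt t\,(\Delta_i\sqrt t-b). \tag{3.6}
$$

Because $\Delta_i>0$ and $b=o(z)$, the right side is positive when $t\ge(z-b)^2/\delta^2$. By (3.2), $\Pi_k$ is therefore never eliminated.

Suppose some $\Pi_i$ with $i<k$ survives past clock time $u=(1+\eta)^2a$. At that time (3.4) gives

$$
t=t_{ki}\ge\frac{2(1+\eta)a}{(\Delta_i+\delta)^2}-c.
$$

Since $b=o(\sqrt a)$, it follows that $\Delta_i\sqrt t-b>\max(\sqrt{2a}-\delta\sqrt t,\,0)$. Then (3.6) gives $Z_{ki}>g(t)$, contradicting the survival of $\Pi_i$. So the experiment is over by time $u$, and by (3.5)

$$
H\le k(\lambda+c)+(1+\eta)^3af_\delta(\mu)\quad\text{on }G'.
$$

By step (2) and the Cauchy–Schwarz inequality, the complement of $G'$ contributes $o(1)$ to $E(H/a)$. Thus $\limsup E(H)/L\le(1+\eta)^3f_\delta(\mu)$. Let $\eta\to0$ and apply Theorem 3.1. ∎

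Equality in (2.3) was used only to obtain $a\sim L$. The theorem therefore also holds for the explicit choice $a=L+2\log L$, which satisfies (2.3) for small $\varepsilon$ by the bound in step (1).

### 3.3 *Vector at a Time Sampling*

The same lemmas give JJT's lower bound for equal sampling with known variance ([8], Theorem 2.5). Rescale so that the variance is 1. Here there is a single stage, and comparisons are made only after complete rounds, so $t_{ij}=n/2$ after round $n$. The error condition is (2.3) with $\tau$ restricted to these times. The proof of Lemma 2.1 applies unchanged at these times, so (3.2) holds on $G$.

On $G$, each eliminated $\Pi_j$ thus has $H_j\ge2(z-b)^2/(\Delta_j+\delta)^2$. The selected population has at least as many observations as any other, and at least one of $\Pi_{k-1}$, $\Pi_k$ is eliminated. Hence $H_j\ge2(z-b)^2/(\max(\Delta_j,\Delta_{k-1})+\delta)^2$ for every $j$, and

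$$
\frac HL\ge\frac{(z-b)^2}{2L}\Big\{\sum_{j<k}\frac4{(\Delta_j+\delta)^2}+\frac4{(\Delta_{k-1}+\delta)^2}\Big\}\quad\text{on }G.
$$

The last inequality is trivial if the experiment never ends. Since $(z-b)^2/(2L)\to1$ and $P(G)\to1$, the quantity in braces is an asymptotic lower bound for $H/L$, both in probability and in expectation.
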